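# PIECEWISE-LINEAR HOMOTOPIES OF LOW DIRECTIONAL DENSITY FOR FIXED-POINT COMPUTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The work of a piecewise-linear homotopy algorithm for $f:R^n\to R^n$ is customarily estimated by counting pivots along a straight segment. Take grid size one and a displacement of Euclidean length $\rho$ in a random direction. After all the savings in Todd's theorem on modularity, the usual triangulations need on the order of $n+\rho n^{3/2}$ pivots for general $f$. They need $n+\rho p\sqrt n$ if $f$ is affine in all but $p$ variables, and $n+\rho m\sqrt n$ if $f$ has bandwidth $m$.

We construct random piecewise-linear homotopies of the same grid size for which the expected counts are $O(n+\rho n)$, $O(n+\rho\sqrt{pn})$ and $O(n+\rho\sqrt{mn})$. They do not come from triangulations, but they still form convex combinations of nearby function values and reproduce affine maps. For general $f$, their average number of evaluation points is within a constant factor of the least possible for any scheme of this grid size that reproduces affine maps. A corresponding pivot bound holds along regular smooth curves as the grid size tends to zero.

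AMS(MOS) Subject Classification: 65H10, 65H20

Key Words: Fixed-point algorithms, directional density, modularity, randomized rounding

## SIGNIFICANCE AND EXPLANATION

Fixed-point algorithms solve nonlinear equations by following a polygonal path. Each corner costs a matrix update and usually a function value. Earlier work reduced this cost by choosing better triangulations, or by noticing when adjacent simplices produce no corner.

Here we give up the triangulation. We combine a difference stencil that moves rarely with a single point that moves often. Along typical long straight segments this divides the number of corners by a factor of order $\sqrt n$. The constants are not optimized, so the gain we prove is asymptotic.

## 1. Introduction.

Let $f:R^n\to R^n$ be continuous, let $f^0$ be affine with a unique zero, and put $h(x,t)=tf(x)+(1-t)f^0(x)$. The restart algorithm of Merrill [13] replaces $h$ by a piecewise-linear map $\ell$ and follows the zeros of $\ell$ from $t=0$ towards $t=1$. By a *pivot* we mean a point of the path near which $\ell$ is not affine. The standard measure of work, directional density [17, 18], is the average number of pivots on the segment

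$$(x+\lambda d,\lambda),\qquad 0<\lambda<1. \tag{1}$$

The path is exactly such a segment when $f-f^0$ is constant.

Todd [19] observed that $\ell$ is often affine across adjacent simplices, a property he called modularity. By Theorems 4.1 and 4.2 of [19], the count that remains for the triangulation $\tilde K_1$ of grid size one is

$$1+\sum_i\bigl(|d_i|+|d_i-1|\bigr)+\tfrac12\sum|d_i-d_j|. \tag{2}$$

For general $f$ the last sum is over all $i<j$. It is restricted to $i\le p$ if $f$ is affine in its last $n-p$ variables, and to $j-i<m$ if $f$ has bandwidth $m$. It is empty if $f$ is separable. The count for $\tilde J_1$ has the same average order.

We lower the order of (2) in the nonseparable cases. With $d$ uniform on the Euclidean sphere of radius $\rho$, the comparison is as follows. The last column is also averaged over the random choices in our construction.

| Structure of $f$ | Order of (2) | Theorem 5.1 |
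|---|---|---|
| none | $n+\rho n^{3/2}$ | $O(n+\rho n)$ |
| affine in all but $p\ge1$ variables | $n+\rho p\sqrt n$ | $O(n+\rho\sqrt{pn})$ |
| separable | $n+\rho\sqrt n$ | $O(n+\rho\sqrt n)$ |
| bandwidth $m\le n$ | $n+\rho m\sqrt n$ | $O(n+\rho\sqrt{mn})$ |

Work after [19] took two directions. Todd [20] traversed whole pieces of linearity at once, and Saigal [16] designed a homotopy for sparse and separable maps. Merging simplices cannot remove the last sum in (2), because for generic $f$ of the given structure it counts true changes of Jacobian.

Better triangulations were found by van der Laan and Talman [8], Eaves [4], Dang [2], and Todd and Tunçel [22]; see also Eaves and Yorke [5]. To our knowledge, none of these lowers the order of the average directional density at a given Euclidean mesh. Choudhary, Kachanovich and Wintraecken [1] conjecture that Coxeter triangulations have the best possible order for related measures of quality.

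Several of our ingredients are borrowed. The coarse rounding in section 2 is a continuous piecewise-linear variant of the "spherical cube" rounding of Kindler, O'Donnell, Rao and Wigderson [6], which builds on Raz [15]. We express it through a Poisson process in the manner of Li and El Gamal [10]. Such a rounding does not by itself reproduce affine maps. The integral over thresholds is that of the Lovász extension [12], and the reuse of a difference stencil recalls the chord method [14]. Our contribution is to combine these into one continuous, positive, affinely exact approximation, and to count its pivots and evaluation points.

Like (2), our counts are not worst-case bounds for Merrill's path, which can be exponentially long in the usual triangulations [21]. For special directions, such as $d_1=\dots=d_n$, (2) can be smaller than our bound.

Section 2 constructs the homotopy. Section 3 establishes its modularity and an analogue of the path identity in [19, Theorem 6.2]. Sections 4 and 5 give the upper bounds, and section 6 gives lower bounds on function evaluations. Section 7 treats curved paths and the cost of generating the random data.

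## 2. Approximation schemes.

Throughout, $\|\cdot\|$ is the Euclidean norm. A *scheme of grid size one* is a countable set of *nodes* $v\in R^n$ with a locally finite family of continuous weights $\phi_v$ such that

$$\sum_v\phi_v(x)=1,\qquad \sum_v\phi_v(x)v=x,\qquad \phi_v(x)=0\ \text{ if }\ \|x-v\|_\infty>1. \tag{3}$$

It approximates $f$ by $\sum_v\phi_v(x)f(v)$; agreement with $f$ at the nodes is not required. The scheme is *admissible* if its weights are nonnegative and piecewise linear. The barycentric coordinates of $K_1$ and $J_1$ are examples. A segment *uses* $v$ if $\phi_v$ is nonzero somewhere on it.

Fix a power of two $N\ge1$, and put

$$\delta=\tfrac1{10},\qquad \eta=\tfrac1{10N},\qquad \kappa=\tfrac{11}5 .$$

We first treat one block $z\in R^b$ of variables, where $b\le N$.

**2.1. The coarse rounding.** Let $u$ be the even convex function with value $k$ at the *knots* $\pm(1-2^{-k})/2$, $k=0,1,\dots$, linear between consecutive knots and infinite outside $(-\frac12,\frac12)$. Summing geometric series gives

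$$Z=\int e^{-u}=\frac{e-1}{2e-1}>0.387,\qquad \frac1Z\int u'^2e^{-u}=\frac{8(2e-1)}{e-2}<50,\qquad \frac1Z\sum_{\text{knots}}e^{-u}<6. \tag{4}$$

Write $U(z)=\sum_i u(z_i)$. Let the *sites* $\sigma=(w,\tau)\in R^b\times R$ form a Poisson process of intensity $Z^{-b}e^\tau\,dw\,d\tau$. Define

$$g_\sigma(z)=\tau+U(z-w),\qquad \mu(z)=\min_\sigma g_\sigma(z),\qquad q_\sigma(z)=\Bigl(1-\frac{g_\sigma(z)-\mu(z)}{\delta}\Bigr)^+ .$$

We call $g_\sigma$ the *cost* of $\sigma$. For $0\le s<1$, choose the site of least $\tau$ among those with $q_\sigma(z)>s$, and let $W(z,s)$ be its point $w$.

Fix $z$. By a change of variables, the finite costs form a Poisson process of intensity $e^g\,dg$, marked by independent offsets $z-w$ of density $Z^{-b}e^{-U}$. Hence $e^\mu$ is exponential with mean one. Given $\mu$, the expected number of costs in $(\mu,\mu+\delta)$ is $e^\mu(e^\delta-1)$.

If $z$ moves with velocity $d$, a cost has *slope* $\xi=\nabla U(z-w)\cdot d$. The slopes are independent of each other and of the costs. They have mean zero and, by (4), variance at most $50\|d\|^2$. Two independent slopes therefore satisfy

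$$\mathbb E|\xi_1-\xi_2|\le10\|d\|. \tag{5}$$

For a closed cube $Q$ of side $1/(6N)$, put

$$g^-_\sigma=\inf_Q g_\sigma,\qquad g^+_\sigma=\sup_Q g_\sigma,\qquad T_Q=\min_\sigma g_\sigma^+,\qquad L(Q)=\{\sigma: g^-_\sigma\le T_Q+\delta\}.$$

**Lemma 2.1.** *Let $r\ge1$. With probability at least $1-3e^{-r/20}$, we have $e^{T_Q}\le r/10$, $|L(Q)|\le r$, and $T_Q+\delta-\tau\le2N+2r$ for every site of $L(Q)$.*

*Proof.* Let $z$ be the center of $Q$ and $\varepsilon_0=1/(12N)$. Then
$$g^-_\sigma=\tau+\sum_i u\bigl((|z_i-w_i|-\varepsilon_0)^+\bigr),\qquad g^+_\sigma=\tau+\sum_i u\bigl(|z_i-w_i|+\varepsilon_0\bigr).$$
Integrating over $w$ shows that the finite values of $g^\pm_\sigma$ are Poisson with intensity $A^\pm e^g\,dg$, where
$$A^-=(1+2\varepsilon_0/Z)^b\le1.6,\qquad A^+\ge(1-2\varepsilon_0/Z)^b\ge\tfrac12 .$$
Thus $e^{T_Q}>r/10$ has probability at most $e^{-r/20}$.

The number of sites with $g^-_\sigma\le\log(r/10)+\delta$ is Poisson with mean at most $r/5$. It exceeds $r$ with probability at most $(e/5)^r\le e^{-r/20}$.

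Finally, the expected number of sites with $g^-_\sigma<\infty$ and $\tau<-2N-r$ is $((1+2\varepsilon_0)/Z)^be^{-2N-r}\le e^{-r}$. Since $\log(r/10)+\delta\le r$, the lemma follows. ∎

On $Q$ we have $\mu\le T_Q$, so $q_\sigma=0$ there unless $\sigma\in L(Q)$. For $\sigma\in L(Q)$, we may continue $u$ linearly above the level $T_Q+\delta-\tau$ without changing $\mu$ or any $q_\sigma$ on $Q$. Almost surely, then, the $q_\sigma$ are a locally finite family of continuous piecewise-linear functions.

**2.2. The fine rounding.** Let $a^1,\dots,a^N\in\{\pm1\}^b$ be the rows of a Hadamard matrix of order $N$, cut to their first $b$ entries. Then $\sum_j a^j(a^j)^T=NI$. Take $\theta_1,\dots,\theta_N$ uniform on $[0,1)$, independent of each other and of the sites, and put $y_j=\kappa\,a^j\cdot z+\theta_j$. Thus

$$z=\frac1{\kappa N}\sum_j(y_j-\theta_j)a^j. \tag{6}$$

With $\{y\}$ denoting the fractional part, define the *sawtooth* $c_j$ and the *ramps* $r_{ji}$, $i\in\mathbb Z$, by

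$$c_j=\min\Bigl(\frac{\{y_j\}}{1-\eta},\frac{1-\{y_j\}}{\eta}\Bigr),\qquad r_{ji}=\min\Bigl(1,\frac{(y_j-i+\eta)^+}{\eta}\Bigr).$$

Let $Y_j(z,s)=\max\{i:r_{ji}>s\}$. Let $\chi_j(z,s)$ be $1$ if $c_j>s$ and $-1$ otherwise. Checking the cases $\{y_j\}\le1-\eta$ and $\{y_j\}>1-\eta$ gives

$$y_j=\int_0^1Y_j\,ds+(1-\eta)c_j,\qquad \Bigl|Y_j+\frac{1-\eta}2-y_j\Bigr|\le\frac{1+\eta}2. \tag{7}$$

The fine rounding of $z$ is
$$P(z,s)=\frac1{\kappa N}\sum_j\Bigl(Y_j+\frac{1-\eta}2-\theta_j\Bigr)a^j .$$

**2.3. The homotopy.** We use $N+1$ *slots*, with weights $\beta_0=\frac12$ and $\beta_j=\frac1{2N}$ for $1\le j\le N$. Their points are

$$V_0=2P-W,\qquad V_j=W+\frac{1-\eta}{\kappa}\,\chi_ja^j\quad(1\le j\le N). \tag{8}$$

Slots $1,\dots,N$ hold a central-difference stencil about $W$, and slot $0$ cancels the displacement of $W$. The *thresholds* of slot $0$ are the $q_\sigma$ and all the ramps. Those of slot $j\ge1$ are the $q_\sigma$ and $c_j$. Each $V_j(z,s)$ is determined by which thresholds of its slot exceed $s$.

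Now partition the $n$ variables into blocks $B_1,\dots,B_\nu$ of size at most $N$. Carry out the construction independently in each block, and concatenate the points of slot $j$ to obtain $V_j(x,s)\in R^n$. Define

$$\phi_v(x)=\sum_{j=0}^N\beta_j\,\bigl|\{s:V_j(x,s)=v\}\bigr|,$$

$$\ell(x,t)=\sum_{j=0}^N\beta_j\Bigl(\int_0^tf(V_j(x,s))\,ds+\int_t^1f^0(V_j(x,s))\,ds\Bigr). \tag{9}$$

Adding an integer to $\theta_j$ does not change (8). The distribution of the scheme is therefore invariant under translations.

**Lemma 2.2.** *Almost surely the $\phi_v$ form an admissible scheme of grid size one, and $\ell$ is continuous and piecewise linear.*

*Proof.* Consider one block. By (6) and (7),
$$\int_0^1P\,ds=z-\frac{1-\eta}{2\kappa N}\sum_j(2c_j-1)a^j .$$
Also $\int_0^1\chi_j\,ds=2c_j-1$, and $W$ cancels from $\sum_j\beta_jV_j$. Hence $\sum_j\beta_j\int_0^1V_j\,ds=z$.

Next, $\|W-z\|_\infty<\frac12$, and (7) gives $\|P-z\|_\infty\le(1+\eta)/(2\kappa)\le\frac14$. Thus $\|V_j-z\|_\infty\le1$ for all $j$, which proves (3).

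On a compact set only finitely many thresholds of a slot are nonconstant. The set of $s$ exceeded by exactly a subfamily $A$ of them has length $(\min_{\pi\in A}\pi-\max_{\pi\notin A}\pi)^+$, where $\min\emptyset=1$ and $\max\emptyset=0$. This length is continuous and piecewise linear. The same argument applies to $\ell$, with $t$ as one more threshold. ∎

In particular $\ell(x,0)=f^0(x)$. Moreover, $\ell(x,t)$ is a convex combination of values of $h$ at points within one grid unit whose mean is $(x,t)$. These are the properties behind the usual convergence conditions and error estimates. For example, $\ell(x,1)=0$ implies $0\in\operatorname{conv}\{f(v):\|v-x\|_\infty\le1\}$. The zeros of $\ell$ can be followed by the general piecewise-linear method of [3].

## 3. Modularity.

A graph $G$ on the blocks is an *interaction graph* for $f$ if

$$f(x+a+a')-f(x+a)-f(x+a')+f(x)=0 \tag{10}$$

for all $x$, whenever $a$ and $a'$ are supported on distinct nonadjacent blocks. The complete graph always qualifies, and every graph qualifies for $f^0$.

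Let $\mu_\sigma$ be the least cost among the sites of the block other than $\sigma$. For $0\le\psi\le1$ we say that

- $c_j$ *meets* $\psi$ if $y_j\in\mathbb Z+(1-\eta)\psi$ or $y_j\in\mathbb Z-\eta\psi$;
- $r_{ji}$ *meets* $\psi$ if $y_j=i-\eta+\eta\psi$;
- $q_\sigma$ *meets* $\psi$ if $g_\sigma=\mu_\sigma+\delta(1-\psi)$.

For $0<\psi<1$, meeting $\psi$ is the same as being equal to $\psi$. An *event* at $(x,t)$ is one of the following.

(a) A threshold meets $0$ or $1$.

(b) Two thresholds of one slot, from the same block or adjacent blocks, have a common value in $(0,1)$.

(c) A site with $g_\sigma\le\mu+\delta$ has some $z_i-w_i$ at a knot.

(d) A threshold meets $t$.

Events (a), (b) and (d) are counted once for each slot and each threshold or pair involved.

**Lemma 3.1.** *If $0<t<1$ and no event occurs at $(x,t)$, then $\ell$ is affine near $(x,t)$. If no event of types (a)–(c) occurs at $x$, then $\sum_v\phi_vf(v)$ is affine near $x$.*

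*Proof.* In the absence of (a), each block has a unique cheapest site, no site has cost exactly $\mu+\delta$, and no ramp or sawtooth is at a corner. In the absence of (c) as well, every threshold is affine near $x$. Those equal to $0$ or $1$ at $x$ are constant nearby.

Fix a slot. Let $\Pi$ consist of $t$ and the slot's thresholds with values in $(0,1)$. For $A\subseteq\Pi$, let $F(A)$ be the integrand in (9) when exactly the members of $A$, together with the thresholds equal to one, are declared to exceed $s$. Put $\hat F(A)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}F(A')$. By Möbius inversion, the integral for this slot is
$$\sum_{A\subseteq\Pi}\hat F(A)\min_{\pi\in A}\pi .$$

A threshold affects only the coordinates of its own block. By (10) for $f$ and $f^0$, we have $\hat F(A)=0$ whenever $A$ contains thresholds from two nonadjacent blocks. In every other $A$ the values are distinct, because (b) and (d) do not occur. Each remaining minimum is therefore affine nearby. The second assertion follows by omitting $t$. ∎

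Theorem 6.2 of [19] says that, for separable $f$, Merrill's path is the one Kojima [7] obtains by approximating each term separately. The analogous statement holds here, even for overlapping terms.

**Theorem 3.2.** *Suppose $f=\sum_Sf^S(x_S)$ and $f^0=\sum_Sf^{0S}(x_S)$, where each $S$ is a union of blocks. Form $\ell^S$ by (9) from $f^S$, $f^{0S}$ and the random data of the blocks in $S$. Then $\ell(x,t)=\sum_S\ell^S(x_S,t)$, so the two homotopies have the same path.*

*Proof.* The coordinates of $V_j(x,s)$ in $S$ are those produced from $x_S$ by the blocks in $S$ alone. Substitute the two sums in (9). ∎

With a single slot and $V(x,s)_i=\lfloor x_i\rfloor+\mathbf 1[\{x_i\}>s]$, formula (9) is the approximation on $\tilde K_1$. The same proof then gives Todd's identity for that triangulation.

## 4. Counting pivots.

Restrict all thresholds to the segment $x+\lambda d$, $0\le\lambda\le1$. Primes now denote derivatives in $\lambda$. A random family of thresholds has *width* $\omega$ and *speed* $\alpha$ if two conditions hold.

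- At each fixed $\lambda$, the expected number of members with value in $(0,1)$ is at most $\omega$.
- For each fixed continuous piecewise-linear $\psi:[0,1]\to[0,1]$ and Borel set $A$, the expected number of pairs $(\pi,\lambda)$ such that $\lambda\in A$ and the member $\pi$ meets $\psi(\lambda)$ is at most $\int_A(\alpha+\omega|\psi'|)\,d\lambda$.

We use two standard identities. The first is the area formula for a locally Lipschitz function $\Gamma$ of one variable and $k\ge0$:
$$\int k(\tau)\,\#\{\lambda\in A:\Gamma(\lambda)=\tau\}\,d\tau=\int_Ak(\Gamma)|\Gamma'|\,d\lambda .$$
The second is the Mecke equation [9, Chapter 4]. For a Poisson process $\Xi$ of intensity $\Lambda$ and $F\ge0$,
$$\mathbb E\sum_{\sigma\in\Xi}F(\sigma,\Xi\setminus\sigma)=\int\mathbb EF(\sigma,\Xi)\,\Lambda(d\sigma).$$

**Lemma 4.1.** *Let $D$ be the norm of the part of $d$ in a given block. Its families of thresholds have the following widths and speeds.*

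| Family | Width | Speed |
|---|---|---|
| $\{c_j\}$, for fixed $j$ | $1$ | $2\lvert y_j'\rvert$ |
| $\{r_{ji}:i\in\mathbb Z\}$, for fixed $j$ | $\eta$ | $\lvert y_j'\rvert$ |
| all $q_\sigma$ | $1/8$ | $12D$ |

*For two independent families, the expected number of coincidences at a value in $(0,1)$ between a member of one and a member of the other is at most $\alpha_1\omega_2+\alpha_2\omega_1$.*

*Proof.* The first condition follows from the uniformity of $\{y_j\}$ and, for the sites, from $e^\delta-1<\frac18$.

By the area formula, a congruence $\theta_j\equiv\Gamma(\lambda)\pmod1$ has on average $\int_A|\Gamma'|$ solutions in $A$. For the ramps, $|\Gamma'|\le|y_j'|+\eta|\psi'|$. The sawtooth gives two congruences, with bounds $|y_j'|+(1-\eta)|\psi'|$ and $|y_j'|+\eta|\psi'|$. This proves the first two rows.

For the sites, let the function $\Gamma$ and the set $A$ be determined by the sites other than $\sigma$. Apply the Mecke equation, use the area formula in $\tau$, and integrate over $w$. This gives

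$$\mathbb E\,\#\{(\sigma,\lambda):\lambda\in A,\ g_\sigma(\lambda)=\Gamma(\lambda)\}=\mathbb E\int_Ae^{\Gamma}|\Gamma'-\xi|\,d\lambda . \tag{11}$$

On the right, $\Gamma$ and $A$ are formed from the whole process, and $\xi$ is an independent slope.

Take $\Gamma=\mu+\delta(1-\psi)$. At fixed $\lambda$, $\mu'$ is almost surely the slope of the cheapest site, and so is independent of $\mu$. By (5) and $\mathbb Ee^\mu=1$, the right side of (11) is at most $e^\delta\int_A(10D+\delta|\psi'|)$. This proves the third row.

Taking $\psi$ constant and integrating over its value shows that the expected sum of the total variations of a family is at most its speed. Now condition on the second of two independent families. Apply the definition for the first family to each member $\psi$ of the second, with $A=\{0<\psi<1\}$. Summing and taking expectations gives $\alpha_1\omega_2+\omega_1\alpha_2$. ∎

Write $D_k=\|d_{B_k}\|$, and define
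$$\Phi(d)=(N+1)\sum_{k=1}^\nu(90+22\deg_Gk)\,D_k .$$

**Theorem 4.2.** *Let $G$ be an interaction graph for $f$. For every fixed $x$ and $d$:*

*(i) The expected number of events on (1), and hence of pivots, is at most $2(N+1)\nu+\Phi(d)$.*

*(ii) The expected number of events of types (a)–(c) on $[x,x+d]$ is at most $\Phi(d)$.*

*(iii) With $G$ taken complete, the expected number of nodes used by $[x,x+d]$ is at most $(N+1)(1+2\nu)+\Phi(d)$.*

*Proof.* The families in any one slot are independent. Those of block $k$ have total width at most $\frac98$; in slot $0$ this is because $N\eta=\frac1{10}$. By the Cauchy–Schwarz inequality,
$$\sum_j|y_j'|\le\kappa\sqrt N\Bigl(\sum_j(a^j\cdot d_{B_k})^2\Bigr)^{1/2}=\kappa ND_k .$$
The speeds of block $k$, summed over all slots, are therefore at most
$$12(N+1)D_k+3\kappa ND_k\le A_k:=19(N+1)D_k .$$

By Lemma 4.1, block $k$ contributes on average at most $2A_k$ events of type (a), and at most $A_k+\frac98(N+1)$ of type (d). Distinct families within the block contribute at most $\frac98A_k$ events of type (b). An edge $kk'$ contributes at most $\frac98(A_k+A_{k'})$.

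Next consider type (b) events between two sites of block $k$. Neither is the cheapest. Sum (11) over the other site $\tilde\sigma$, with $\Gamma=g_{\tilde\sigma}$ and $A=\{\mu<g_{\tilde\sigma}<\mu+\delta\}$. Since $\mathbb Ee^{2\mu}=2$, the expected number in each slot is at most
$$10D_k\,e^\delta(e^\delta-1)\,\mathbb Ee^{2\mu}\le3D_k .$$

For type (c), the condition $g_\sigma\le\mu+\delta$ is equivalent to $g_\sigma\le\mu_\sigma+\delta$. In the Mecke equation, integration over these $\tau$ leaves the density $e^{\mu+\delta}Z^{-b}e^{-U(z-w)}$. Coordinate $i$ passes knots at speed $|d_i|$. By (4), the expected number of such events is at most
$$6e^\delta\sum_{i\in B_k}|d_i|\le7\sqrt N D_k\le4(N+1)D_k .$$

Since $19(2+1+\frac98)+3+4<90$ and $19\cdot\frac98<22$, we obtain the event counts in (i) and (ii). Lemma 3.1 gives the assertion about pivots.

For (iii), the nodes of a slot correspond to the gaps into which its thresholds cut $[0,1]$. At $\lambda=0$ there are on average at most $1+\frac98\nu$ gaps in each slot. A new node can appear only when a gap opens. If $c$ thresholds share a value in $(0,1)$, at most $c-1\le\binom c2$ gaps open there, and all $\binom c2$ pairs are events because $G$ is complete. If $c$ thresholds leave $0$ or $1$, at most $c$ gaps open there, and each threshold gives an event of type (a). Now apply (ii). ∎

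## 5. Exploiting structure.

As in [19], $f$ is separable if $f(x)=\sum_if^i(x_i)$. It has bandwidth $m=2k-1$ if $f_i$ depends only on the $x_j$ with $|i-j|<k$. We can now state our replacement for the counts left by [19, Theorem 4.2].

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. In each case below, the blocks can be chosen from the stated structure alone so that, for every $x$ and $d$, the expected number of pivots of (9) on the segment (1) is at most:*

*(i) $4n+180n\|d\|$, for arbitrary $f$;*

*(ii) $C\bigl(n+n\|d_{\le p}\|+\sqrt{pn}\,\|d_{>p}\|\bigr)$, if $p\ge1$ and $f$ is affine in $(x_{p+1},\dots,x_n)$ for fixed $(x_1,\dots,x_p)$;*

*(iii) $C(n+\|d\|_1)$, if $f$ is separable;*

*(iv) $C\bigl(n+\sqrt{mn}\,\|d\|\bigr)$, if $f$ has bandwidth $m\le n$.*

*In case (i), the expected number of points at which $f$ is needed is at most $6n+180n\|d\|$.*

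*Proof.* We apply Theorem 4.2. The least power of two $N\ge b$ satisfies $N+1\le2b$.

(i) Use one block, so that $N+1\le2n$. The last assertion follows from Theorem 4.2(iii).

(ii) Let $N$ be the least power of two with $N\ge p$. Put $B_1=\{1,\dots,p\}$, and divide the other variables into as few blocks of size at most $N$ as possible. The star centered at $B_1$ is an interaction graph. We have $\nu\le2+n/N$, so $(N+1)\nu\le6n$ and $(N+1)\sqrt\nu\le\sqrt{12pn}$. Finally, $\sum_{k>1}D_k\le\sqrt\nu\,\|d_{>p}\|$.

(iii) Use $N=1$, singleton blocks and the empty graph.

(iv) Let $N$ be the least power of two with $N\ge m$. Use consecutive blocks of size $N$, the last possibly smaller. Each $f_i$ involves at most two consecutive blocks, so the path is an interaction graph. Here $(N+1)\nu\le4n$, $(N+1)\sqrt\nu\le\sqrt{8mn}$ and $\sum_kD_k\le\sqrt\nu\,\|d\|$. ∎

For $d$ uniform on the sphere of radius $\rho$, both $\mathbb E|d_i|$ and $\mathbb E|d_i-d_j|$ have order $\rho/\sqrt n$, and $\mathbb E\|d_{\le p}\|\le\rho\sqrt{p/n}$. Substitution in (2) and in Theorem 5.1 gives the table of section 1.

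## 6. Lower bounds.

The next result allows weights that are negative or not piecewise linear. It counts each node once, so it applies even if all function values are stored.

**Theorem 6.1.** *Take any scheme of grid size one on $R^n$. Let $x$ be uniform in $[-X,X]^n$, and let $d$ be independent and uniform on the sphere of radius $\rho$. As $X\to\infty$, the lower limit of the expected number of nodes used by $[x,x+d]$ is at least $(n+1)(1+\rho/2)$.*

*Proof.* The set $O_v=\{\phi_v\ne0\}$ is open and has volume $|O_v|\le2^n$. The segment uses $v$ exactly when $x\in O_v-[0,d]$. On each line parallel to $d$ that meets $O_v$, this enlargement adds length at least $\rho$. Hence
$$|O_v-[0,d]|\ge|O_v|+\rho\,\operatorname{vol}_{n-1}(\operatorname{proj}_{d^\perp}O_v).$$

The Loomis–Whitney inequality [11] says that the product of the volumes of the projections along $n$ orthogonal directions is at least $|O_v|^{n-1}$. Their arithmetic mean is thus at least $|O_v|^{1-1/n}\ge|O_v|/2$. Averaging over orthonormal bases gives
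$$\mathbb E_d\,|O_v-[0,d]|\ge(1+\rho/2)|O_v| .$$

By (3), each point lies in the affine hull of the nodes with nonzero weight there. The affine hulls of at most $n$ nodes form a countable union of null sets. Almost every point therefore lies in at least $n+1$ of the $O_v$.

Sum over the $v$ for which $O_v$ meets $[-X+2+\rho,\,X-2-\rho]^n$. For these, $O_v-[0,d]\subseteq[-X,X]^n$. For $X>2+\rho$ the expected count is consequently at least $(n+1)(1+\rho/2)(1-(2+\rho)/X)^n$. ∎

The evaluation count in Theorem 5.1(i) is thus optimal up to an absolute factor. We do not know whether a triangulation can attain this order.

For $f=\sum_Sf^S(x_S)$, call a method *termwise* if it approximates each $f^S$ by a scheme of grid size one in the variables $S$, or in a fixed larger set of variables. Its cost is the total number of nodes used by these schemes. Averages are taken as in Theorem 6.1.

**Corollary 6.2.** *For any finite family of nonempty sets $S$, the least average cost of a termwise method lies within absolute constant factors of*
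$$\sum_S|S|\,(1+\mathbb E\|d_S\|).$$
*For the class of functions of bandwidth $m\le n/2$, with the scalar components as terms, this order is $m(n+\rho\sqrt{mn})$. It is attained by the scheme of Theorem 5.1(iv).*

*Proof.* The projection of $d$ on a set of coordinates is spherically symmetric. Conditioning on its length and applying Theorem 6.1 gives the lower bound, which only increases if $S$ is enlarged. A separate one-block scheme for each term gives the upper bound.

In the banded case, at least $n/2$ components may involve $m$ variables. For these, $\mathbb E\|d_S\|\ge\sqrt m\,\mathbb E|d_1|$, which has order $\rho\sqrt{m/n}$.

By Theorem 3.2, the scheme of Theorem 5.1(iv) is termwise, and each component uses at most two consecutive blocks. By Theorem 4.2(iii), a component costs $O(m(1+D_k+D_{k+1}))$. Each such pair of blocks serves $O(m)$ components. The total is $O(mn+m^2\sqrt{n/m}\,\rho)$. ∎

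## 7. Curved paths and implementation.

The ramps are steep, and one might fear that a nonlinear path lingers where they change. For regular curves and fine grids this does not spoil the count.

Let $H:R^{n+1}\to R^n$ be $C^2$. Let $\gamma:[0,L]\to H^{-1}(0)$ be a simple $C^2$ arc, parametrized by length, along which $DH$ has rank $n$. Fix a tube
$$\mathcal T=\{\gamma(a)+w:\ w\perp\gamma'(a),\ \|w\|\le r_0\}$$
so thin that $\|H(\gamma(a)+w)\|\ge c_0\|w\|$ in it, for some $c_0>0$.

Build the scheme of section 2 on all $n+1$ variables, with an interaction graph for $H$, and put $H_\varepsilon(x)=\sum_v\phi_v(x/\varepsilon)H(\varepsilon v)$. Thus the homotopy variable is refined along with the others. To avoid degeneracy, take an independent $\zeta$ uniform in the ball of radius $\varepsilon^2$ in $R^n$. Let $M_\varepsilon$ be the number of solutions of $H_\varepsilon=\zeta$ in $\mathcal T$ near which $H_\varepsilon$ is not affine.

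**Theorem 7.1.** *Under these assumptions,*
$$\limsup_{\varepsilon\to0}\ \varepsilon\,\mathbb EM_\varepsilon\le\int_0^L\Phi(\gamma'(a))\,da .$$
*With one block the right side is at most $180(n+1)L$.*

*Proof.* First work at grid size one. Consider the hyperplanes on which some $z_i-w_i$ is at a knot, some $y_j$ is at a corner of its sawtooth, or two distinct affine formulas for thresholds agree. Include the constants $0$ and $1$ among the formulas. This countable family moves with the random data under translation. An independent uniform shift leaves its distribution unchanged. Hence, almost surely, a fixed segment lies in none of the hyperplanes and misses all their intersections of codimension two.

In $[-3,3]^{n+1}$ retain only the hyperplanes arising from the $y_j$ and from the sites and pieces of $u$ that Lemma 2.1 leaves relevant. They cut this cube into cells on which all weights are affine. If that lemma holds with parameter $r$ for finitely many small cubes covering the block projections, the number of facets is bounded by a polynomial in $r$, for fixed $n$ and $N$. The expected number of facets is therefore finite.

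Call a closed facet a *wall* if an event of types (a)–(c) occurs at each of its points. By Lemma 3.1, a facet across which the approximation changes formula is a wall. Every interior point of the cube where the approximation is not locally affine lies on such a facet.

For a unit vector $e$ and $0\le r\le1$, let $Y(e,r)$ count the walls within distance $r$ of $[0,e]$. Almost surely this segment meets distinct walls at distinct points, so Theorem 4.2(ii) gives $\mathbb EY(e,0)\le\Phi(e)$. By dominated convergence, $\mathbb EY(e,r)\to\mathbb EY(e,0)$ as $r\downarrow0$. Also $Y(\tilde e,r)\le Y(e,2r)$ when $\|\tilde e-e\|\le r\le\frac12$. Since the sphere is compact and $\Phi$ is continuous, for each $\vartheta>0$ there is an $r>0$ such that

$$\mathbb EY(e,r)\le\Phi(e)+\vartheta\quad\text{for every unit }e. \tag{12}$$

By (3), positivity and Taylor's theorem, $H_\varepsilon-H=O(\varepsilon^2)$ on $\mathcal T$, uniformly in the random data. Every solution in the tube therefore has $\|w\|=O(\varepsilon^2)$.

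Cut $\gamma$ into $\lceil L/\varepsilon\rceil$ arcs starting at the parameters $a_i=i\varepsilon$. After scaling by $1/\varepsilon$, the solutions over the $i$th arc lie within $O(\varepsilon)$ of the unit tangent segment at its start. Almost surely each wall contains at most one solution, because an affine map from an $n$-dimensional wall to $R^n$ either is injective or has a null image.

Translation invariance and (12) now give $\mathbb EM_\varepsilon\le\sum_i(\Phi(\gamma'(a_i))+\vartheta)$ for small $\varepsilon$. Multiply by $\varepsilon$, pass to the Riemann integral, and let $\vartheta\to0$. ∎

Finally, the infinitely many sites need not be generated in advance. We assume unit-cost exact real arithmetic, including $\exp$, $\log$, integer parts and uniform random numbers. As in [19], we assume that the path is nondegenerate.

**Theorem 7.2.** *Let $N\le2n$, $M\ge1$ and $0<\vartheta<1$. Under these assumptions, with probability at least $1-\vartheta$ the path of (9) can be followed through its first $M$ events, or to its end if that comes sooner, in a number of operations polynomial in $n$, $M$ and $\log(1/\vartheta)$. An evaluation of $f$ counts as one operation.*

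*Proof.* Tile the space of each block by cubes of side $1/(6N)$. When the path first enters a cube $Q$, list the sites in increasing order of $g^-_\sigma$. Stop when this level exceeds by $\delta$ the least $g^+_\sigma$ found so far. Since $g^+_\sigma\ge g^-_\sigma$, the result is $L(Q)$.

By the proof of Lemma 2.1, the numbers $e^{g^-_\sigma}$ have independent exponential spacings. The points $w$ have an explicit product distribution with piecewise-exponential factors. Both can be sampled directly.

For consistency, discard any proposed site lying in a region $\{g^-_\sigma\le T_{\tilde Q}+\delta\}$ already explored for an earlier cube $\tilde Q$, and merge in the stored sites from those regions. Each exploration ends at a stopping time in $g^-$, so the unexplored sites remain Poisson. The procedure therefore has the correct distribution.

Between events the path is straight and each $y_j$ changes by at most one. By (6), such a step has $\ell_\infty$-length less than one in $x$, and so crosses $O(nN)$ cube boundaries. The first $M$ steps stay within a fixed collection of at most $n(12NM+2)^N$ cubes.

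Apply Lemma 2.1 to all these cubes. Apply the Poisson estimate in its proof to the proposals for each visited cube. For some $r=O(N\log(2nM/\vartheta))$, with probability at least $1-\vartheta$, each visited cube needs at most $r$ sites, $r+1$ proposals, and $O(N+r)$ pieces of $u$ per site and coordinate.

Along a step, the relevant costs and thresholds are then explicit piecewise-linear functions of one variable, with polynomially many pieces in all. Scanning them finds the next event. The next Jacobian is read from (9), and its kernel gives the next direction. ∎
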